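# Learning to Align at the Phase Transition: The Limit of Maximum-Margin Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local sequence alignment has a logarithmic phase, in which unrelated sequences share only short alignments, and a linear phase, in which they share long ones. We ask in which phase the parameters lie when they are learned by the maximum-margin method of Joachims, Galor and Elber. For separable models with random decoys, we prove that the learned parameters converge to the phase boundary itself as the training alignments grow. This holds for all non-negative attributes and any subexponential amount of data, once the sequences are longer than the alignments by a large enough constant factor. For almost every model with unrestricted operation scores, chance scores then have Gaussian instead of exponential tails. After training on alignments of length $\ell$, the shortest detectable homology at false-positive rate $\epsilon$ has length of order $\sqrt{\ell\log(1/\epsilon)}$. A simple correction reduces this to $O(\log(1/\epsilon))$.

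## 1 Introduction

The Smith/Waterman algorithm behaves as a local method only for some values of its parameters. Arratia and Waterman [2] showed that the score of two unrelated sequences grows logarithmically with their length on one side of a critical surface, and linearly on the other. The usual theory of statistical significance, with its exponential tails, belongs to the logarithmic side [4].

Joachims, Galor and Elber [7] learn the parameters by maximizing the margin between known alignments with homologs and all local alignments with decoys. Their training problem does not mention phases. Since it suppresses decoy scores, one might expect it to select parameters well inside the logarithmic phase.

We show that it does not. The learned parameters converge to a critical point, or to the linear phase if the sequences are too short (Theorem 1). Under a regularity condition, we determine the resulting tail of the chance scores up to constants in the exponent (Theorem 2), and we prove the condition for almost every model with unrestricted operation scores (Theorem 3). Longer training alignments then give a similarity measure that is less sensitive to short homologies. We quantify this loss and show how to remove it. Finally, we verify that Theorem 1 applies to the synthetic benchmark of [7] when its lengths are scaled up in proportion.

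## 2 Local Alignment of Random Sequences

Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters. An operation is an element of $O=(\Sigma\cup\{-\})^2\setminus\{(-,-)\}$, that is, a pair of letters, a deletion or an insertion. Each operation has a non-zero attribute vector $\phi(o)\in\mathbb R^d$ with non-negative entries. Let $A$ be the matrix with these columns.

An alignment $a$ has a vector of operation counts $N(a)\in\mathbb R^O$, a feature vector $\Psi(a)=AN(a)$, and a score $w\cdot\Psi(a)$. We write $S_w(X,Y)$ for the best global score. The local score $D_w(X,Y)$ is the maximum of $S_w$ over all pairs of substrings, including empty ones. For $z\in\mathbb R^O$, the linear forms $\lambda_1(z)$ and $\lambda_2(z)$ count the letters that $z$ uses in the first and second sequence.

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change between occurrences. Our assumptions on $\phi$ give

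$$c|z|\le |Az|\le C|z|\qquad\text{for } z\ge0. \tag{1}$$

Let $X,Y$ be independent sequences whose letters are i.i.d. with law $p$. For $r=(r_1,r_2)$, let $f_w(r)$ be the expectation of $S_w$ when the lengths are $r_1,r_2$. The *drift* of $w$ is

$$\alpha(w)=\sup_{r\ne0}\frac{f_w(r)}{r_1+r_2}.$$

We call $w$ *logarithmic*, *critical* or *linear* according to whether $\alpha(w)$ is negative, zero or positive. For symmetric scores this is the classification of [2].

The *chance cone* $\mathcal Z_p$ is the closed convex cone generated by the vectors $\mathbb E\,N(a(X,Y))$, over all lengths and all rules for choosing a global alignment $a(X,Y)$. Its image $\mathcal K_p=A\mathcal Z_p$ is closed by (1). From the definitions,

$$\alpha(w)=\max\{w\cdot Az:\ z\in\mathcal Z_p,\ \lambda_1(z)+\lambda_2(z)=1\}.$$

We also use

$$h_p(w)=\max\{w\cdot Az:\ z\in\mathcal Z_p,\ \lambda_1(z)\le1,\ \lambda_2(z)\le1\}\ \ge\ \max(0,\alpha(w)).$$

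A slice of $\mathcal Z_p$ is the limit set studied by Hauser and Matzinger [5]. The following lemma uses standard methods [1, 2, 12]. We include a proof because we need unequal substring lengths and uniformity in $p$.

**Lemma 1** *Let $|w|=1$ and let $X,Y$ have length $L\ge2$. The following hold for all $t>0$, with constants that depend only on $A$.*

*(a) $|\mathbb E D_w-Lh_p(w)|\le C\sqrt{L\log L}$ and $\Pr(|D_w-\mathbb ED_w|\ge t)\le2e^{-ct^2/L}$.*

*(b) If $\alpha(w)\le-\rho<0$, then $\Pr(D_w\ge t)\le(L+1)^4e^{-c\rho t}$.*

*(c) $|h_p(w)-h_{p'}(w)|\le C|p-p'|$.*

**Proof** Changing one letter changes $S_w$ and $D_w$ by at most a constant. The bounded differences inequality [10] gives the second part of (a). For substrings of lengths $r$, with $k=r_1+r_2\ge1$, it also gives

$$\Pr\big(\pm(S_w-f_w(r))\ge t\big)\le e^{-ct^2/k}. \tag{2}$$

In (b) we have $f_w(r)\le-\rho k$ and $(t+\rho k)^2/k\ge4\rho t$. A union bound over pairs of substrings proves the claim.

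The function $f=f_w$ is superadditive, since alignments can be concatenated. It is Lipschitz, since appending a letter changes $S_w$ by at most a constant. Hence $\bar f(r)=\lim_{j\to\infty}f(\lfloor jr\rfloor)/j$ exists on $\mathbb R_+^2$. It is Lipschitz, homogeneous and superadditive, and $f\le\bar f$. Moreover,

$$\bar f(r)=\max\{w\cdot Az:\ z\in\mathcal Z_p,\ (\lambda_1(z),\lambda_2(z))=r\}.$$

Indeed, $w\cdot Az\le\bar f(\lambda_1(z),\lambda_2(z))$ holds for the generators and passes to non-negative combinations and limits. Equality is attained at a limit point of rescaled optimal generators. Thus $h_p(w)=\max_{[0,1]^2}\bar f$.

To bound $\bar f-f$, consider an optimal global alignment for lengths $2r$. Draw each pair of aligned letters as a horizontal step followed by a vertical step. This gives a lattice path with $2k$ steps, of which $2r_1$ are horizontal. Sliding a window of $k$ steps along the path changes its number of horizontal steps by at most one at a time. The first and last windows together contain $2r_1$ of them, so some window contains exactly $r_1$.

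Cut the alignment at the ends of this window. This splits at most two aligned pairs and changes the score by at most a constant. The three pieces have lengths $r',r,r''$ with $r'+r''=r$, so $f(r')+f(r'')\le f(r)$. By (2), the largest deviation of $S_w$ from its mean, over all pairs of substrings, has expectation at most $C\sqrt{k\log 2k}$. Therefore

$$f(2r)\le2f(r)+C\sqrt{k\log2k}.$$

Applying this to $r,2r,4r,\dots$ and summing yields $\bar f(r)\le f(r)+C\sqrt{k\log2k}$. The same deviation bound shows that $\mathbb ED_w$ is within $C\sqrt{L\log L}$ of $\max_{r_1,r_2\le L}f(r)$. This proves (a).

For (c), couple the letters under $p$ and $p'$ so that each differs with probability at most $C|p-p'|$. The two values of $\mathbb ED_w$ then differ by at most $CL|p-p'|$. Divide by $L$ and let $L\to\infty$. ∎

## 3 Homology Prediction with Random Decoys

Earlier work on inverse alignment concentrates on computing the parameters efficiently [7, 8]. The position of good parameters relative to the transition has been studied separately. Vingron and Waterman [13] found empirically that they lie near it, on the logarithmic side. Hwa and Lässig [6] gave a non-rigorous scaling argument that places the optimum inside the logarithmic phase, at a distance proportional to the strength of the homology. We know of no earlier result on the phase selected by discriminative training.

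### 3.1 Data Model

We generalize the generator of [7, Section 6]. Fix a law $\pi$ on $O$. Let $p$ be its *native marginal*, the law of the first letter of an operation given that there is one. We assume that $p$ has full support.

A reference alignment consists of $\ell$ independent operations with law $\pi$. Its two rows are padded with independent letters of law $p$ to give a native $s_i^N$ and a homolog, both of length $L\ge\ell$. The offsets are chosen independently of the operations, so the native is i.i.d. with law $p$. Each of the $n$ natives receives $J$ independent decoys $s_i^{D_j}$ of length $L$ and letter law $p$. The feature vector $\Psi_i$ of the $i$-th reference alignment has mean $\ell\mu$, where $\mu=A\pi$.

We let $\ell\to\infty$ with $A$ and $\pi$ fixed. The quantities $n,J,L$ may grow in any way such that

$$T=\log(nJL)=o(\ell),\qquad\text{and we put}\qquad \delta=\sqrt{T/\ell}.$$

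### 3.2 Training Problem

For a fixed trade-off constant $C_0>0$, the training problem of [7, Section 4.2] is

$$\min_{w,\xi}\ \tfrac12|w|^2+C_0\sum_{i=1}^n\xi_i^2\qquad\text{subject to}\qquad w\cdot(\Psi_i-\Psi(a))\ge1-\xi_i, \tag{3}$$

where $a$ ranges over all local alignments of $s_i^N$ with its decoys. Let $\hat w$ be the solution and $\hat u=\hat w/|\hat w|$.

We call the model *separable* if $\Delta=\operatorname{dist}(\mu,\mathcal K_p)>0$. This means that alignments of unrelated sequences cannot reproduce the feature frequencies of true alignments. In that case let $\nu$ be the point of $\mathcal K_p$ nearest to $\mu$, and define

$$u^*=\frac{\mu-\nu}{\Delta},\qquad \kappa^*=\min\{\max(\lambda_1(z),\lambda_2(z)):\ z\in\mathcal Z_p,\ Az=\nu\}.$$

From now on, constants may depend on $A$, $\pi$, $C_0$ and the stated bounds on $L/\ell$.

## 4 The Limit of Maximum-Margin Training

A maximum-margin vector points from the nearest point of one convex hull to the other [3]. Because local alignments can have any length, the hull of the decoy alignments is approximately a truncated cone. The residual of a projection onto a cone is orthogonal to the projection [11], and here this orthogonality says that the drift is zero. The following theorem makes the argument precise.

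**Theorem 1** (CRITICALITY)
*For every separable model, $\alpha(u^*)=0$ and the following hold.*

*(a) Let $L\ge\kappa\ell$ for a constant $\kappa>\kappa^*$. For large $\ell$, with probability at least $1-1/\ell$,*

$$|\alpha(\hat u)|\le C\delta,\qquad h_p(\hat u)\le C\delta,\qquad |\hat u-u^*|\le C\sqrt\delta,\qquad|\hat u\cdot\mu-\Delta|\le C\delta. \tag{4}$$

*On the same event, some native has an optimal local alignment with its best decoy that contains at least $c\ell$ operations.*

*(b) If $L/\ell\to\kappa<\kappa^*$, then $\hat u$ converges in probability to a vector in the linear phase.*

For comparison, under any fixed logarithmic $w$, inequality (2) shows that with high probability all optimal alignments with decoys have only $O(T)$ operations.

**Proof** Since $\nu$ is a projection onto a closed convex cone,

$$u^*\cdot\nu=0,\qquad u^*\cdot y\le0\quad\text{for all } y\in\mathcal K_p. \tag{5}$$

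The cone $\mathcal Z_p$ contains a strictly positive vector $z$, namely the sum of the mean counts of one aligned pair, one deletion and one insertion. It satisfies $\mu\cdot Az>0$, so (5) forces $\nu\ne0$. Let $z^*\neq0$ attain $\kappa^*$. The inequality in (5) gives $\alpha(u^*)\le0$, and $u^*\cdot Az^*=0$ gives equality.

*The solution nearly maximizes the margin.* For unit vectors $u$, put

$$\gamma(u)=\frac1\ell\min_{i,j}\big(u\cdot\Psi_i-D_u(s_i^N,s_i^{D_j})\big),\qquad \gamma^*=\max_{|u|=1}\gamma(u).$$

Let $\mathbf 1$ be the all-ones vector, and let $u_\delta$ be the unit vector in the direction of $u^*-\delta\mathbf 1$. Since $\mathbf 1\cdot\phi(o)\ge c$ for every operation, $\alpha(u_\delta)\le-c\delta$. Hoeffding's inequality and Lemma 1(b) give, with probability at least $1-1/(2\ell)$,

$$|\Psi_i-\ell\mu|\le C\delta\ell,\qquad D_{u_\delta}(s_i^N,s_i^{D_j})\le C\delta\ell\qquad\text{for all } i,j. \tag{6}$$

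The union bounds succeed for large $C$ because $\delta^2\ell=\log(nJL)$. Since $u^*\cdot\mu=\Delta$, we obtain $\gamma^*\ge\Delta-C\delta$.

Problem (3) therefore has a feasible point with zero slacks and norm $1/(\ell\gamma^*)$. Comparing objective values gives $|\hat w|\le1/(\ell\gamma^*)$ and $|\xi_i|\le C/\ell$. The constraints now imply $\hat w\ne0$ and

$$\gamma(\hat u)\ge(1-C/\ell)\gamma^*\ge\Delta-C\delta. \tag{7}$$

*Part (a).* Apply Lemma 1(a) to the prefixes of length $\lfloor\kappa\ell\rfloor$ of one native and one of its decoys. Their score is $C\ell$-Lipschitz in $u$, and the unit sphere has a $1/\ell$-net of size $(C\ell)^d$. With probability at least $1-1/(2\ell)$, their score is thus at least $\ell(\kappa h_p(u)-C\delta)$ for all unit vectors $u$. Together with (6), this gives

$$\gamma(u)\le u\cdot\mu-\kappa h_p(u)+C\delta.$$

Put $s=\hat u\cdot\nu$. Substituting $\mu=\Delta u^*+\nu$ and using (7), we get

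$$\tfrac{\Delta}{2}|\hat u-u^*|^2+\big(\kappa h_p(\hat u)-s\big)\le C\delta. \tag{8}$$

Both $0$ and $z^*/\kappa^*$ are feasible in the definition of $h_p$. Hence $\kappa h_p(\hat u)\ge\max(0,s\kappa/\kappa^*)$, and

$$\kappa h_p(\hat u)-s\ge\min(1,\kappa/\kappa^*-1)\,|s|.$$

Inequality (8) now yields $|\hat u-u^*|^2\le C\delta$, $|s|\le C\delta$ and $h_p(\hat u)\le C\delta$. The remaining bounds in (4) follow from $\hat u\cdot\mu=\Delta\,\hat u\cdot u^*+s$ and

$$\frac{s}{\lambda_1(z^*)+\lambda_2(z^*)}\le\alpha(\hat u)\le h_p(\hat u).$$

By the Karush–Kuhn–Tucker conditions, some positive multiple $y$ of $\hat u$ is a convex combination of vectors $\Psi_i-\Psi(a)$ from tight constraints. Each such $a$ has the highest score among all alignments of $s_i^N$ with its decoys. This score is non-negative, so $|y|=\hat u\cdot y\le\ell(\Delta+C\delta)$. By (6), the same convex combination of the vectors $\Psi(a)$ has norm at least $\ell(|\mu|-\Delta-C\delta)$. Since $|\mu|^2=\Delta^2+|\nu|^2>\Delta^2$, one of these alignments has at least $c\ell$ operations.

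*Part (b).* Lemma 1(a), applied to all training pairs and all points of the net, shows that $\gamma(u)$ converges uniformly in probability to

$$u\cdot\mu-\kappa h_p(u)=\min_{y\in K}u\cdot(\mu-y),\qquad K=\{Az:\ z\in\mathcal Z_p,\ \lambda_1(z),\lambda_2(z)\le\kappa\}.$$

Let $\nu_\kappa$ be the point of $K$ nearest to $\mu$. The limit function has a unique maximizer on the sphere, the direction $u_\kappa$ of $\mu-\nu_\kappa$. By the first inequality in (7), $\hat u\to u_\kappa$ in probability.

Suppose that $\alpha(u_\kappa)\le0$. Then $u_\kappa\cdot y\le0$ on $\mathcal K_p$, and $u_\kappa\cdot\nu_\kappa=\kappa h_p(u_\kappa)=0$. These two conditions characterize the projection onto $\mathcal K_p$, so $\nu_\kappa=\nu$. This implies $\kappa^*\le\kappa$, a contradiction. ∎

The limit is proportional to $\mu-\nu$. Thus the method learns a difference between true and chance frequencies, whereas generative training learns the logarithm of a ratio. Neither longer decoys nor more of them change this limit while $\log(nJL)=o(\ell)$.

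## 5 Chance Scores under the Learned Parameters

For another letter law $p'$, let $\Delta(p')=\operatorname{dist}(\mu,\mathcal K_{p'})$, with $\mu$ held fixed. We call a separable model *regular* if there is $c_0>0$ such that, for every sufficiently small $\eta>0$, some $p'$ satisfies

$$|p'-p|\le\eta,\qquad\Delta(p')\le\Delta-c_0\eta. \tag{9}$$

A non-zero derivative of $\Delta(\cdot)$ at $p$ is sufficient.

### 5.1 Tails

Lember and Matzinger [9] used changes in letter frequencies to obtain fluctuations of order $\sqrt L$ for a fixed scoring function. We use the same source of fluctuations. Expressing its effect through the margin lets us treat the data-dependent vector $\hat u$.

**Theorem 2** (GAUSSIAN TAILS)
*Consider a separable model with $\kappa\ell\le L\le\kappa'\ell$, where $\kappa>\kappa^*$ and $\kappa'$ are constants. Fix a training sample for which (4) holds, and let $X,Y$ be new unrelated sequences of length $L$. There is a constant $B$ such that, for large $\ell$ and all $t\ge B\sqrt{\ell T}$,*

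$$\Pr(D_{\hat u}(X,Y)\ge t)\le e^{-ct^2/\ell}.$$

*If the model is regular and in addition $t\le\ell/B$, then*

$$\Pr(D_{\hat u}(X,Y)\ge t)\ge e^{-Ct^2/\ell}.$$

**Proof** By (4) and Lemma 1(a), $\mathbb ED_{\hat u}\le C\delta\ell=C\sqrt{\ell T}$. The concentration bound in the same lemma gives the upper bound. Constant prefactors can be absorbed because $t^2/\ell\to\infty$.

For the lower bound, let $\eta=Mt/\ell$ with a large constant $M$, and choose $p'$ as in (9). This is possible when $B$ is large compared with $M$. Let $\nu'=Az'$, with $z'\in\mathcal Z_{p'}$, be the projection of $\mu$ onto $\mathcal K_{p'}$. Then

$$\hat u\cdot\nu'\ge\hat u\cdot\mu-\Delta(p')\ge c_0\eta-C\delta.$$

Since $|\nu'|\le|\mu|$, inequality (1) bounds $\lambda_1(z')$ and $\lambda_2(z')$ by a constant. Hence $h_{p'}(\hat u)\ge c\eta-C\delta$. We have $t\ge\delta\ell$ and $\sqrt{L\log L}\le C\delta\ell$. For large $M$, Lemma 1(a) therefore gives $\mathbb E_{p'}D_{\hat u}\ge2t$, and so $\Pr_{p'}(D_{\hat u}\ge t)\ge1/2$.

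Finally, apply the Cauchy–Schwarz inequality to the likelihood ratio of the $2L$ letters:

$$\frac14\le\Pr\nolimits_p(D_{\hat u}\ge t)\Big(\sum_{b\in\Sigma}\frac{p_b'^2}{p_b}\Big)^{2L}\le\Pr\nolimits_p(D_{\hat u}\ge t)\,\exp\Big(\frac{2L\eta^2}{\min_bp_b}\Big).$$

The last exponent is at most $Ct^2/\ell$. ∎

### 5.2 Regular Models

The cone $\mathcal Z_p$ is not known explicitly, since it encodes the Chvátal–Sankoff constants. Regularity can nevertheless be proved almost everywhere when all operation scores are free. Part (b) below shows that it does not require homologs and decoys to differ in composition.

**Theorem 3** (REGULARITY)
*For almost every $p$, the following hold, with Lebesgue measure understood in each case.*

*(a) Let $\sigma\ge3$ and $A=I$, so that each operation has its own indicator attribute. Almost every $\pi$ with native marginal $p$ gives a separable and regular model.*

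*(b) For almost every $\pi$ whose two letter marginals both equal $p$, and almost every square matrix $A$ with positive entries, the model is regular whenever it is separable.*

**Proof** For positive definite $G$ and $x\in\mathbb R^O$, put

$$F_{G,x}(p')=\min_{z\in\mathcal Z_{p'}}Q(z),\qquad Q(z)=(x-z)^TG(x-z).$$

Then $\Delta(p')^2=F_{A^TA,\pi}(p')$. The minimizer is unique and bounded uniformly in $p'$. By Lemma 1(c) with $A=I$, the convex set $\{z\in\mathcal Z_{p'}:\lambda_1(z),\lambda_2(z)\le1\}$ is Lipschitz in $p'$ for the Hausdorff distance. Hence $F_{G,x}$ is Lipschitz and its minimizer is continuous in $p'$. Also, $F$ is jointly continuous in $(G,x,p')$, so the sets used below are measurable.

It suffices to show that $F$ has a non-zero derivative at $p$, which also forces $F(p)>0$. This property is invariant under positive scaling of $x$, so we may ignore the normalization of $\pi$. Write $z^\circ$ for the minimizer at $p$.

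*A perturbation formula.* Let $E_p$ be the space of vectors

$$e(b,b')=g_1(b)+g_2(b'),\qquad g_i(-)=0,\qquad p\cdot g_i=0.$$

A global alignment uses every letter exactly once. The generators of $\mathcal Z_{p'}$, and hence all its elements, therefore satisfy

$$e\cdot z=(p'-p)\cdot\big(\lambda_1(z)g_1+\lambda_2(z)g_2\big).$$

Suppose that a change of $(G,x)$ adds a constant and a term $\chi(z)\,e\cdot z$ to $Q$, where $\chi$ is affine. This term vanishes on $\mathcal Z_p$, so $z^\circ$ is unchanged. The old and new minimizers both tend to $z^\circ$ as $p'\to p$. Evaluating each objective at the other's minimizer shows that $F(p')$ changes by the constant plus

$$\chi(z^\circ)\,(p'-p)\cdot\big(\lambda_1(z^\circ)g_1+\lambda_2(z^\circ)g_2\big)+o(|p'-p|). \tag{10}$$

The change $x\mapsto x+G^{-1}e$ has this form, with $\chi=-2$.

*Differentiability.* Fix $G$. By the theorems of Rademacher and Fubini, for almost every $p$ the set of $x$ for which $F_{G,x}$ is differentiable at $p$ has full measure in $\mathbb R^O$. By (10), this set is invariant under translation by $G^{-1}E_p$. Since $\mathbb R^O=E_p^\perp\oplus G^{-1}E_p$, it has full measure in every subspace containing $E_p^\perp$.

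We use two such subspaces. One is $E_p^\perp$ itself, which consists of the vectors with both marginals proportional to $p$. The other is the space $V_p$ of vectors with native marginal proportional to $p$.

*Part (a).* Since $\sigma\ge3$, there is $g\ne0$ with $p\cdot g=0$ and $\sum_bg(b)=0$. Take $g_1=0$ and $g_2=g$. Then $e\in V_p$. Consider a line $x+\tau e$ through a strictly positive $x\in V_p$ at which the derivative exists.

We have $\lambda_2(z^\circ)>0$. Otherwise $x-z^\circ$ would be positive on all insertions, and adding a small multiple of the mean count of one insertion to $z^\circ$ would decrease $Q$. By (10), the derivative in the direction $g$ changes along the line by $-2\tau\lambda_2(z^\circ)|g|^2$. It therefore vanishes for at most one $\tau$, and Fubini's theorem proves (a).

*Part (b).* Fix $x=\pi\in E_p^\perp$. Take $g_1=g_2=g\ne0$ with $p\cdot g=0$, and let $v$ be a coordinate vector. Replacing $G$ by $G+\tau(ev^T+ve^T)$ adds

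$$-2\tau\,\big(v\cdot(\pi-z)\big)\,e\cdot z$$

to $Q$. Thus $z^\circ$ is constant on the positive definite part of this line. By (10), the gradient changes by

$$-2\tau\,\big(v\cdot(\pi-z^\circ)\big)\big(\lambda_1(z^\circ)+\lambda_2(z^\circ)\big)\,g.$$

Since $g$ is not constant, it acts non-trivially on directions within the simplex. If $z^\circ\ne0$ and $v\cdot(\pi-z^\circ)\ne0$, the derivative vanishes for at most one $\tau$.

For a separable model, $z^\circ\ne0$ by the proof of Theorem 1, and $v\cdot(\pi-z^\circ)\ne0$ for one of the finitely many $v$. By Fubini's theorem the exceptional matrices $G$ form a null set. So do the exceptional $A$, because $A\mapsto A^TA$ is a submersion on the invertible matrices. ∎

### 5.3 Detection of Short Homologies

For parameters $w$, consider the test that reports homology when $D_w>t_\epsilon$. Here $t_\epsilon$ is the smallest threshold whose false-positive rate on unrelated sequences is at most $\epsilon$. A *homology of length $m$* is a new pair generated as in Section 3.1, with $m$ operations in place of $\ell$.

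We compare $\hat u$ with the corrected vector

$$\tilde u=\hat u-\rho\mathbf 1,\qquad\rho=\frac{\hat u\cdot\Psi_1}{2\,\mathbf 1\cdot\Psi_1}.$$

The correction lowers all weights equally until the score of one reference alignment is halved.

**Corollary 1** *Consider a regular model in the setting of Theorem 2, on the event of Theorem 1(a). Let $CT\le\log(1/\epsilon)\le c\ell$. Each of the following holds with probability tending to one.*

*(a) The test with $\hat u$ misses a homology of length $m\le c\sqrt{\ell\log(1/\epsilon)}$, and detects one of length $m\ge C\sqrt{\ell\log(1/\epsilon)}$.*

*(b) The test with $\tilde u$ detects a homology of length $m\ge C\log(1/\epsilon)$.*

**Proof** By Theorem 2, the threshold for $\hat u$ is of order $\sqrt{\ell\log(1/\epsilon)}$. Resampling the at most $m$ planted letters of the homolog gives an unrelated pair and changes the score by at most $Cm$. By Theorem 2, the unrelated pair scores below $t_\epsilon/2$ with probability tending to one. This proves the first claim. For the second, (4) and Hoeffding's inequality show that the planted alignment scores at least $m\Delta/2$ with probability tending to one.

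By (4) and (6), $\rho\to\Delta/(2\,\mathbf 1\cdot\mu)>0$. Hence $\tilde u\cdot\mu\to\Delta/2$, and $\alpha(\tilde u)\le C\delta-c\rho$ stays below a negative constant. Lemma 1(b) bounds the threshold for $\tilde u$ by $C\log(L/\epsilon)=O(\log(1/\epsilon))$. The planted alignment scores at least $m\Delta/4$ with probability tending to one. ∎

For polynomially many training pairs and a sufficiently small inverse-polynomial $\epsilon$, the two detection lengths are $\Theta(\sqrt{\ell\log\ell})$ and $O(\log\ell)$.

## 6 The Synthetic Benchmark

The experiments in [7] use 20 letters with $p_b=b/210$. Matches, cyclic substitutions $b\to(b\bmod20)+1$, insertions and deletions have probabilities $0.2,\ 0.4,\ 0.2,\ 0.2$. The ratio $L/\ell$ is $50/30$. The larger of the two models has 403 attributes: indicators of match, substitution and insertion/deletion, and an indicator for each pair of letters.

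**Proposition 1** *This model is separable, and $\kappa^*<1.46<5/3$. If its lengths are scaled up in proportion, the learned parameters therefore converge to a critical point.*

**Proof** Choose $w$ to give the scores $\log2$ to matches, $\log4$ to cyclic substitutions, $\log0.01$ to other substitutions, and $\log0.2$ to insertions and deletions. For one pair of independent letters, the expectation of $e^{\text{score}}$ is at most $6\cdot20/210+0.01<0.6$.

We now use the normalization argument of probabilistic alignment [14]. Bound $e^{S_w}$ by the sum of $e^{\text{score}}$ over all lattice paths. The expectation of this sum is at most the probability that a walk with step probabilities $0.6,0.2,0.2$ visits the endpoint. Thus $\mathbb Ee^{S_w}\le1$, and Jensen's inequality gives $\alpha(w)\le0$. On the other hand, $w\cdot\mu=0.2\log(32/25)>0$. Hence $\mu\notin\mathcal K_p$.

Let $q=\sum_bp_b^2=2870/44100$. The cone $\mathcal K_p$ contains the mean feature vector $y$ of $0.6$ independent aligned pairs and $0.4$ deletions. In $|\mu-y|^2$, the three type coordinates contribute $2(0.2-0.6q)^2$. The 400 pair coordinates of both vectors are non-negative, so they contribute at most $0.2q+0.36q^2$. The total is below $0.067$, and $\Delta<0.26$.

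The three type coordinates of $\mu$ sum to one, so those of $\nu$ sum to less than $1+0.26\sqrt3<1.46$. For $z\in\mathcal Z_p$ with $Az=\nu$, this sum equals $\sum_oz_o$, which bounds both $\lambda_1(z)$ and $\lambda_2(z)$. ∎

## 7 Conclusions

Maximum-margin training against sufficiently long random decoys drives local alignment to the Arratia–Waterman transition in every separable model with non-negative attributes. In regular models, chance scores then have Gaussian tails, and the shortest detectable homology grows with the square root of the training length. Subtracting a constant from the weights restores logarithmic detection.

The lower tail bound is less general than the criticality theorem. We proved regularity almost everywhere for the two families in Theorem 3, but not for every model. In particular, we have not proved it for the benchmark of Section 6, whose gap cost does not depend on the letter. All results are asymptotic, and we have not estimated the lengths at which the effect becomes visible.
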